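\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{corollary}[defn]{Corollary}
\newcommand{\QED}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Dia}{\Diamond}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\begin{document}

\begin{center}\Large
The Nesting Depth of Cut-Free Modal Calculi
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
{\bf Abstract.}
The nesting depth of a propositional modal logic is the least depth of nested sequents at which it has a cut-free calculus. Here ``cut-free'' means having the subformula property with polarities. Any rules are allowed that preserve truth in each model of the logic and inspect formulas only to a bounded height. We prove that, among all extensions of {\sf K} or {\sf KD} by sets of path axioms $\Dia^k\Box p\supset\Box^l p$, exactly three have infinite depth: {\sf KB}, {\sf KDB} and {\sf KTB}. Every other one has a cut-free calculus of bounded depth with finitely many rule schemes. A corresponding dichotomy holds for all classes of serial frames defined by universal Horn sentences without equality. Every finite depth occurs: ${\sf K}+(\Box p\supset\Box^{d+2}p)$ has depth exactly $d$. For context-free grammar logics without converse we give an exact criterion for having depth at most $d$, which is decidable from $d$ and a finite grammar.

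\normalsize
\section{Introduction}

Modal logics differ in the amount of structure that their cut-free calculi use. Ordinary sequents serve for {\sf K} and {\sf S4}, and hypersequents for {\sf S5}. Nested sequents, which are trees of sequents, serve for all fifteen logics of the modal cube (Br\"unnler \cite{brun}). They also serve for extensions of {\sf K} by {\it path axioms}
\[
\Dia^k\Box p\supset\Box^l p
\]
(Gor\'e, Postniece and Tiu \cite{gpt}). The axioms $T$, $4$, $B$, $5$ are the cases $(k,l)=(0,0)$, $(0,2)$, $(1,0)$, $(1,1)$. These general calculi put no bound on the depth of the trees.

Kushida \cite{kushida} treats the cube with two-sorted hypersequents, which are nested sequents of depth one. He obtains cut-elimination for twelve logics, the exceptions being {\sf KB}, {\sf KDB} and {\sf KTB}, and ends by asking for the least depth that is needed. The question can be put for any logic $L$, and its answer should not depend on a choice of rules. We therefore minimize over all sound calculi whose rules inspect formulas to a bounded height. We call the result the {\it nesting depth} $\dep(L)$ (Definition \ref{def:depth}). Our results are as follows.

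\begin{enumerate}
\item {\it Kushida's three exceptions are the only ones.} If $L$ extends {\sf K} or {\sf KD} by any set of path axioms, then $\dep(L)=\infty$ exactly when $L$ is {\sf KB}, {\sf KDB} or {\sf KTB}. In all other cases we construct a cut-free calculus of bounded depth with finitely many schemes (Theorem \ref{thm:main}). For classes of serial frames defined by universal Horn sentences without equality, the only exceptions are {\sf KDB}, {\sf KTB} and their variants with boxes prefixed to $B$ and $T$ (Theorem \ref{thm:horn}).

\item {\it The hierarchy of depths is strict.} The logic ${\sf K}+(\Box p\supset\Box^{d+2}p)$ has depth exactly $d$ (Theorem \ref{thm:hier}). For a single path axiom other than $B$, added to {\sf K}, the depth lies between $\max(k,l)-2$ and $5\max(k,l)$ (Theorem \ref{thm:single}).

\item {\it An exact criterion for grammar logics.} A context-free grammar logic without converse has depth at most $d$ if and only if every word of length $d+1$ has what we call a lossless compression (Theorem \ref{thm:grammar}). For finite grammars this is decidable. The case $d=0$ decides whether the logic has a cut-free Gentzen calculus in our sense.
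\end{enumerate}

The closest earlier work on bounded depth, besides \cite{kushida}, is that of Kuznets and Lellmann \cite{kl}. They give calculi of depth one for {\sf K5}, {\sf KD5} and shift reflexivity. Our basic rule for $\Box$ is the propagation rule of \cite{gpt,tig}. The transport of boxed formulas in \S4 generalizes rules of Marin and Padhiar \cite{mp}, whose calculi have unbounded depth. The collapse of trees under Horn conditions, of which Lemma \ref{lem:fold} is an instance, has been used for complexity bounds in \cite{hs,mo}.

On the negative side, Lellmann and Pattinson \cite{lp} and Lellmann \cite{lellmann} prove impossibility results for particular formats of sequent and hypersequent rules. The lack of a known cut-free hypersequent calculus for $B$ is noted in \cite{bz}. The idea of defeating rules of bounded complexity by sufficiently deep formulas goes back at least to L\'opez-Escobar \cite{le}, and our pseudo-models are akin to the step frames of \cite{bg}. Attention to polarity is essential in our lower bounds. If cuts on subformulas of either polarity are allowed, {\sf KB} and {\sf KTB} have ordinary sequent calculi (Takano \cite{takano}).

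In \S2 we define the depth and a basic calculus. The upper bounds are proved in \S3 and \S4. In \S5 we give a method for lower bounds and complete the dichotomy. Exact depths are the subject of \S6, and Horn classes of \S7. Some questions are collected in \S8.

\section{Proof System}

Fix a finite nonempty alphabet $\Sigma$. Formulas are in negation normal form:
\[
A\longrightarrow p\mid\bar p\mid\top\mid\bot\mid A\wedge A\mid A\vee A\mid\Box_aA\mid\Dia_aA\qquad(a\in\Sigma).
\]
The De Morgan dual of $A$ is $\bar A$, and $A\supset B$ means $\bar A\vee B$. A substitution sends $\bar p$ to the dual of the image of $p$. We do not count $p$ as a subformula of $\bar p$, so subformulas respect polarity. The {\it height} of a formula is that of its parse tree. For a word $w$, the strings of modalities $\Box_w$ and $\Dia_w$ have the obvious meaning. If $\Sigma$ has one letter, we omit it.

A {\it sequent} is a finite tree whose edges carry letters and whose nodes carry finite sets of formulas. All formulas are read as antecedents. The formula image of $G=\Gamma,[G_1]_{a_1},\dots,[G_n]_{a_n}$ is
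\[
f(G)=\bigwedge\Gamma\supset\Box_{a_1}f(G_1)\vee\dots\vee\Box_{a_n}f(G_n).
\]
The root has depth $0$, and the {\it depth} of $G$ is the greatest depth of a node. A {\it realization} of $G$ in a Kripke model is a homomorphism $g$ from its tree to the frame such that the formulas at each node $x$ are true at $g(x)$. Thus $G$ has a realization exactly when $f(G)$ is false somewhere. An {\it $L$-model} is a model on a frame for $L$.

\begin{defn}\label{def:depth}
A {\rm rule} consists of finitely many sequents as premises and one as conclusion. It is applied through its substitution instances. It is {\rm sound} for $L$ if every $L$-model that realizes the conclusion realizes some premise. A {\rm calculus} is a set of rules with a common bound on the height of their formulas.

A proof of the one-node sequent $\Theta$ is {\rm cut-free} if all its formulas are subformulas of $\Theta$. A {\rm cut-free calculus for} $L$ is a calculus, sound for $L$, in which every $L$-inconsistent formula has a cut-free proof.

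The {\rm nesting depth} $\dep(L)$ is the least $d$ such that $L$ has a cut-free calculus all of whose sequents have depth at most $d$. If there is no such $d$, then $\dep(L)=\infty$.
\end{defn}

Finitely many schemes with context variables, such as $\Gamma$, $\Box\Gamma$ or a side hypersequent, yield a calculus: fill the contexts with distinct propositional variables in all possible ways. A rule is sound whenever the formula image of its conclusion follows in $L$ from those of its premises by modus ponens and necessitation.

Two-sided systems are included, by moving succedents to the left and taking negation normal forms. Gentzen sequents then have depth $0$. A hypersequent of \cite{kushida} has depth at most $1$: its $\to$-sequents together form the root, and its $\Rightarrow$-sequents are the children. Our lower bounds hold for all calculi, while our upper bounds use finitely many schemes.

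\subsection{The logics}

For one letter, a triple $(j,k,l)$ of natural numbers stands for the axiom $\Box^j(\Dia^k\Box p\supset\Box^lp)$ and for the frame condition
\[
uR^jx,\quad xR^ky,\quad xR^lz\quad\Longrightarrow\quad yRz.
\]
We call $j$ its {\it prefix} and $(k,l)$ its {\it type}. The type $(0,1)$ is trivial and is ignored. A {\it path logic} is ${\sf K}+S$ or ${\sf KD}+S$ for a possibly infinite set $S$ of triples. Extending the grouping in \cite{kushida}, we divide these logics according to the types that occur in $S$.

\medskip
$\alpha$: every type has $k=0$.

$\gamma$: the type $(1,0)$ occurs, and the only other type allowed is $(0,0)$.

$\delta$: some type occurs, and every type is $(k,k+1)$ with $k\geq1$.

$\beta$: all remaining cases.
\medskip

For general $\Sigma$, a {\it forward logic} is given by any set of axioms $\Box_u(\Box_ap\supset\Box_wp)$, together with $\Dia_b\top$ for some letters $b$, called {\it serial}. The first axiom says that $xR_wz$ implies $xR_az$ whenever $x$ is the end of a $u$-path. The group $\alpha$ consists of the forward logics with one letter. If every $u$ is empty, we have a (context-free) {\it grammar logic} \cite{fp}, with productions $a\to w$.

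All these axioms are Sahlqvist, so each logic is complete for its frames \cite{brv}. For a tree $T$, the {\it closure} $\cl(T)$ is obtained by adding edges until the frame conditions other than seriality hold. Induction on the added edges gives the following fact.

\medskip
{\bf F1.} A homomorphism from $T$ to a frame satisfying these conditions is also a homomorphism from $\cl(T)$.

\subsection{The basic calculus}

The calculus ${\sf N}_d$ for $L$ has the following rules, restricted to sequents of depth at most $d$. As usual, $G\{\ \}$ displays part of the contents of a node.

\medskip
$\bullet$ Initial sequents and propositional rules:
\[
G\{p,\bar p\}\qquad G\{\bot\}\qquad
\frac{G\{A\wedge B,A,B\}}{G\{A\wedge B\}}\,\wedge\qquad
\frac{G\{A\vee B,A\}\quad G\{A\vee B,B\}}{G\{A\vee B\}}\,\vee
\]

$\bullet$ Structural rules, where $H$ consists of formulas and subtrees:
\[
\frac{G\{\ \}}{G\{H\}}\,wk\qquad\qquad\frac{G}{[G]_a}\,nec
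\]

$\bullet$ Modal rules:
\[
\frac{G\{\Dia_aA,[A]_a\}}{G\{\Dia_aA\}}\,\Dia\qquad
\frac{G\{[\ ]_a\}}{G\{\ \}}\,D\qquad
\frac{G\{\Box_aA\}_y\{A\}_z}{G\{\Box_aA\}_y\{\ \}_z}\,\Box
\]
The rule $D$ requires $a$ to be serial. The rule $\Box$ requires $yR_az$ in the closure of the tree of $G$, and $y=z$ is allowed. All the rules are sound, the last by {\bf F1}.

The rule $\Box$ amounts to finitely many schemes. In a forward logic its side condition depends only on the branch leading to $z$ (see \S4). In a path logic, let $U$ be the subtree consisting of the branches to $y$ and $z$ and one longest downward path from each node on them. The whole tree retracts onto $U$, so by {\bf F1} the condition depends only on $(U,y,z)$. The size of $U$ is bounded in terms of $d$.

In each completeness proof we fix a formula $\Theta$ and call a sequent {\it unprovable} if it has no proof made of subformulas of $\Theta$. We assume that $\Theta$ is unprovable and build an $L$-model for it. Two standard facts are used.

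\medskip
{\bf F2.} Label the points of a frame by sets of formulas, none containing $\bot$ or a pair $p,\bar p$. Suppose each label contains both conjuncts of its conjunctions and a disjunct of each of its disjunctions. Suppose also that if $\Dia_aA$ (respectively $\Box_aA$) is at a point, then $A$ is at some (respectively every) $a$-successor. Make $p$ true exactly where it is in the label. Then every formula is true at the points that it labels.

\medskip
{\bf F3.} Every unprovable sequent extends to an unprovable {\it saturated} one. To obtain it, apply $\wedge,\vee,\Box,\Dia,D$ upwards as long as one is needed, always passing to an unprovable premise. Here $\wedge$ and $\Box$ are needed if they add a formula, $\vee$ if neither disjunct is present, $\Dia$ if no $a$-child contains $A$, and $D$ if there is no $a$-child. The process ends because depth, branching and labels are bounded.

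\section{Cut-Free Calculi for the Groups $\beta$ and $\delta$}

Write $R(x)$ for the set of successors of $x$. In the group $\beta$, every sufficiently long path repeats a set of successors.

\begin{lemma}\label{lem:fold}
Let $S$ be in $\beta$. There are $d\geq e\geq1$ such that $R(x_d)=R(x_{d-e})$ for every path $x_0Rx_1R\cdots Rx_d$ in every frame satisfying $S$.
\end{lemma}

{\it Proof.} We use at most two triples of $S$. If $j$ bounds their prefixes, they hold without prefix in the subframe generated by $x_j$. So we may assume that the prefixes are $0$, and add $j$ to $d$ afterwards. The type $(k,l)$ then says $R^{-k}R^l\subseteq R$.

{\it Step 1.} We derive a {\it good} type, meaning one with $k,l\geq1$ and $l\neq k+1$.

(i) The types $(k,k+1)$ with $k\geq1$ and $(0,l)$ with $l\neq1$ together give the good type $(k,k+l)$.

(ii) The type $(k,0)$ with $k\geq2$ gives $R^k\subseteq R^{-1}$. Replacing the last one or two factors in $R^{-k}\subseteq R$, we get the types $(k-1,k)$ and $(k-2,2k)$. The latter is good if $k\geq3$. If $k=2$, the two give $(1,5)$ by (i).

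(iii) The type $(1,0)$ and a type $(k,l)$ with $k+l\geq2$ give $(k+l,0)$ by symmetry, and (ii) applies.

Suppose $S$ contains no good type and no type as in (ii). If $(1,0)$ occurs, then (iii) applies, since $S$ is not in $\gamma$. Otherwise (i) applies, since $S$ is in neither $\alpha$ nor $\delta$.

{\it Step 2.} Let $(k,l)$ be good. Put $s=l-1-k$, $e=|s|$ and $d=e+2k+l$. The frame condition gives
\begin{equation}\label{eq:one}
xR^ky\ \text{ and }\ xR^{l-1}y'\quad\Longrightarrow\quad R(y')\subseteq R(y).
\end{equation}
Taking $x=x_{i-k}$, we obtain
\begin{equation}\label{eq:two}
R(x_{i+s})\subseteq R(x_i)\qquad\text{if } k\leq i\leq d\text{ and }i+s\leq d.
\end{equation}
Choose $t$ with $\{t,t+s\}=\{d-e,d\}$. By (\ref{eq:two}), $R(x_{t+s})\subseteq R(x_t)$.

For the converse put $i=t-l+1$, so that $i+s=t-k$ and $i+2s=t+s-k$. Since $t\geq2k+l$, we can use (\ref{eq:two}) at $i$ and at $i+s$. This gives $R(x_{t+s-k})\subseteq R(x_i)$, and hence $x_iR^kx_{t+s}$, as $k\geq1$. Also $x_iR^{l-1}x_t$. By (\ref{eq:one}), $R(x_t)\subseteq R(x_{t+s})$. \QED

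\begin{theorem}\label{thm:beta}
Every logic in $\beta$ has a cut-free calculus of bounded depth with finitely many schemes.
\end{theorem}

{\it Proof.} Take $d,e$ from the lemma. Add to ${\sf N}_d$ the rule
\[
\frac{G\{[A]\}_y\{\Dia A\}_x}{G\{\ \}_y\{\Dia A\}_x}\ fold
\]
where $x$ has depth $d$ and $y$ is its ancestor at depth $d-e$. It is sound by the lemma, and the new node has depth at most $d$.

Saturate $\Theta$ as in {\bf F3}, also applying $fold$ whenever $y$ has no child containing $A$. Branching is still bounded, so this ends. Take the closure of the resulting tree. The lemma applies to this frame, so a node of depth $d$ has the same successors as its ancestor at depth $d-e$. In particular it has a successor, and all its diamonds have witnesses. Saturation gives the other conditions of {\bf F2}, and seriality at the other nodes when it is required. Thus $\Theta$ has an $L$-model. \QED

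In the group $\delta$ the closure of a tree is layered, and we treat one layer at a time.

\begin{theorem}\label{thm:delta}
Let $L$ be in $\delta$, and let $(j,k,k+1)\in S$ have the least prefix. Then $L$ has a cut-free calculus of depth $d=j+k+1$ with finitely many schemes.
\end{theorem}

{\it Proof.} Add to ${\sf N}_d$ the rule
\[
\frac{G\{\ \}_y\{[\Gamma]\}_{y'}}{G\{[\Gamma]\}_y\{\ \}_{y'}}\ move
\]
where $y,y'$ have depth $d-1$ and the same ancestor at depth $j$. It is sound by the condition $(j,k,k+1)$.

The closure of any tree has the following properties, by induction on the added edges. Every edge increases depth by one. An edge starting at depth at least $j$ stays below the same node of depth $j$. An edge ending at depth $n$ is derived using only nodes of depth at most $n$.

Saturate $\Theta$ to a sequent $G_0$. Fix a node $x$ of depth $j$, and let $Y_1$ be the set of its descendants at depth $d$. If $Y_1$ is nonempty, apply $move$ upwards to give its members one parent. By $wk$, erase everything except these nodes and an empty path leading to them. Then remove the root by $nec$. The result is an unprovable sequent consisting of an empty path at depths $0,\dots,d-2$, with the nodes of $Y_1$ as leaves at depth $d-1$.

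Saturate this sequent. The path and the labels in $Y_1$ do not change, and the nodes of $Y_1$ acquire a set $Y_2$ of children at depth $d$. Since $d-2\geq j$, every node of $Y_1$ sees every node of $Y_2$ in the closure. So if $\Box A$ occurs in $Y_1$, then $A$ is at every node of $Y_2$. Repeat with $Y_2$ in place of $Y_1$, and continue as long as the layers are nonempty.

Do this for each $x$, and attach all the new children to their parents, starting from $G_0$. Let $T$ be the resulting labelled tree. An edge of $\cl(T)$ is either an edge of the closure of $G_0$, or goes from $Y_n$ to $Y_{n+1}$ for the same $x$. So the condition on boxes in {\bf F2} holds. The other conditions, and seriality when required, hold by saturation. \QED

\section{Cut-Free Calculi for the Group $\alpha$}

In this section $L$ is any forward logic. In the closure of a tree, every edge goes from a node to itself or to a descendant. Hence the edges into a node are derived within the branch leading to it.

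We identify a word $w$ with the path having positions $0,\dots,|w|$. We write $w_{\leq i}$ and $w_{>i}$ for the parts of $w$ before and after position $i$. Let $E_a(w,i)$ mean that $\cl(w)$ has an $a$-edge from $i$ to the last position.

Our calculus keeps a path of length at most $d$. When the path grows too long, it is shortened, and the boxed formulas are handed to the remaining positions.

\begin{defn}\label{def:comp}
Let $|w|=d+1$. A {\rm compression} of $w$ is a pair $(v,h)$, where $|v|\leq d$ and $h$ is a homomorphism from the path $v$ to $\cl(w)$ with $h(|v|)=d+1$. A position $i'$ of $v$ is an {\rm $a$-heir} of a position $i$ of $w$ if $i\leq h(i')$ and $E_a(w_{\leq h(i')}a,\,i)$. The compression is {\rm lossless} if the following hold for all letters $a$ and words $z$.
\begin{itemize}
\item[\rm(L1)] If $i\leq d$, $z$ is nonempty and $E_a(wz,i)$, then $E_a(vz,i')$ for some $a$-heir $i'$ of $i$.
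\item[\rm(L2)] If $0\leq n\leq|z|$ and $E_a(wz,|w|+n)$, then $E_a(vz,|v|+n)$.
\end{itemize}
\end{defn}

By {\bf F1}, if $\Box_aA$ is true at position $i$ of a $w$-path in an $L$-model, then it is true at position $h(i')$ for every $a$-heir $i'$ of $i$.

\begin{theorem}\label{thm:forward}
If every word of length $d+1$ has a lossless compression, then $L$ has a cut-free calculus of depth $d$ with finitely many schemes.
\end{theorem}

{\it Proof.} For each word $w=ub$ of length $d+1$, with last letter $b$, fix a lossless compression $(v,h)$. Add to ${\sf N}_d$ the following scheme, called $shift$.

\begin{itemize}
\item The conclusion is the path $u$. Position $i$ carries $\Box_a\Gamma_{i,a}$ for all $a$, and the last position also carries $\Dia_bA$.
\item The premise is the path $v$. Position $i'$ carries $\Box_a\Gamma_{i,a}$ whenever it is an $a$-heir of $i$. The last position also carries $A$, and $\Gamma_{i,a}$ whenever $E_a(w,i)$.
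\end{itemize}
For serial $b$ we also add the version without $\Dia_bA$ and $A$. These rules are sound: extend a realization of the conclusion by a suitable $b$-successor and compose with $h$.

We build a labelled tree $T$. A node $t$, reached by a word $W$, comes with an unprovable sequent $G_t$ which is a path $u$ with $|u|\leq d$. The label of $t$ is the set at the last position of $G_t$. That position is {\it closed}: no application of $\wedge,\vee,\Box$ adding a formula to it is needed. We maintain two invariants, for all $a$ and $z$.

\begin{itemize}
\item[(I1)] Suppose $\Box_aB$ labels the node at depth $n\leq|W|$ on the branch to $t$, the word $z$ is nonempty, and $E_a(Wz,n)$. Then $\Box_aB$ is at a position $i$ of $G_t$ with $E_a(uz,i)$.
\item[(I2)] If $0\leq n\leq|z|$ and $E_a(Wz,|W|+n)$, then $E_a(uz,|u|+n)$.
\end{itemize}
Note that (I1) for $n=|W|$ follows from (I2).

For the root, close the sequent $\Theta$. Give each $t$ a $b$-child for each $\Dia_bA$ in its label, and one for each serial $b$. To obtain the sequent of the child, apply $\Dia$ or $D$ upwards if $|u|<d$, and $wk$ followed by $shift$ if $|u|=d$. Then close the last position. The invariants for the child and $z$ follow from those for $t$ and $bz$. In the first case this is immediate, and in the second it uses (L1) and (L2).

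It remains to check the condition on boxes in {\bf F2} for $\cl(T)$. Consider an $a$-edge into a $b$-child of $t$ from a proper ancestor labelled with $\Box_aB$. By (I1) with $z=b$, the formula $\Box_aB$ is at a position $i$ of $G_t$ with $E_a(ub,i)$. So $\Box$ or $shift$ puts $B$ into the label of the child. A loop at $t$ is, by (I2), also a loop at the last position of $G_t$, and that position is closed. \QED

For one letter and $d=0$, the rule $shift$ is
\[
\frac{\Gamma,A}{\Box\Gamma,\Dia A}\qquad\text{or}\qquad\frac{\Box\Gamma,\Gamma,A}{\Box\Gamma,\Dia A},
\]
the second form arising when $L$ is transitive. So the standard sequent rules for {\sf K} and {\sf K4} are the first instances of the construction.

\begin{theorem}\label{thm:alpha}
Every logic in $\alpha$ has a cut-free calculus of bounded depth with finitely many schemes.
\end{theorem}

{\it Proof.} There is one word of each length, and we need a lossless compression of one of them. Let $X_i$ be the set of $n$ such that $i$ sees $i+n$ in the closure of the infinite path $0,1,2,\dots$. We have $1\in X_i$. Applying {\bf F1} to the map $i\mapsto i+1$ gives $X_i\subseteq X_{i+1}$.

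{\it Case 1.} Every $X_i$ is contained in $\{0,1\}$. Choose $d$ such that $X_i=X_d$ for $i\geq d$. Let $|v|=d$ and $h(i)=i+1$. Then (L1) is vacuous and (L2) holds.

{\it Case 2.} There is a least $i_0$ such that $X_{i_0}$ contains a number greater than $1$. The corresponding edge was added by a triple $(j,0,l)$ with $l\geq2$. So $i_0$, and every later position, is the end of a path of length $j$ in the closure. Put $e=l-1$. Then $X_i$ is closed under adding $e$ for all $i\geq i_0$.

A set closed under adding $e$ is determined by its least element, if any, in each residue class modulo $e$. Hence the chain of the $X_i$ stabilizes, and there is $c\geq i_0$ such that
\[
X_i=X_c\ \ (i\geq c),\qquad\quad n\in X_i\iff n+e\in X_i\ \ (i\geq0,\ n\geq c).
\]
Let $|w|=d+1=2c+2e$ and $|v|=2c+e$. Put $h(i)=i$ for $i\leq c$, and $h(i)=i+e$ for $i>c$. This is a compression because $1+e\in X_c$, and (L2) holds because $|v|\geq c$.

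For (L1), suppose $n=|wz|-i\in X_i$. If $i\leq c+e$, then position $i$ of $v$ is an heir of $i$. Its distance from the end of $vz$ is $n-e\geq c$, which is in $X_i$. If $i>c+e$, then position $i-e$ is an heir of $i$. Its distance from the end is $n\in X_i=X_{i-e}$. \QED

\section{Failure of Bounded Depth for {\sf KB}, {\sf KDB} and {\sf KTB}}

All our lower bounds come from one lemma. Fix a formula $\Theta$ without $\top$ and $\bot$. A {\it $d$-sequent} is a sequent of depth at most $d$ made of subformulas of $\Theta$.

A {\it pseudo-model} is an $L$-model with a set of {\it grants}. A grant is a pair $(u,A)$ of a point and a subformula of $\Theta$ that contains a modality. Define $u\Vdash A$ by induction: it holds if $(u,A)$ is a grant, or if the usual truth clause for $A$ is satisfied with respect to $\Vdash$. Realizations in a pseudo-model are defined using $\Vdash$. A realization is {\it honest} if no point of its image has a grant.

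\begin{lemma}\label{lem:lower}
Let $\Theta$ be $L$-inconsistent, and let $\cG$ be a set of $d$-sequents containing the one-node sequent $\Theta$. Suppose that each $G\in\cG$ has an honest realization in a pseudo-model $\cN$ such that every $d$-sequent realized in $\cN$ belongs to $\cG$. Then $\dep(L)>d$.
\end{lemma}

{\it Proof.} Take a sound calculus whose formulas have height at most $c$, where $c\geq1$. Obtain $\Theta^*$ from $\Theta$ by padding the argument $A$ of every modality to
\[
(\cdots((A\wedge\top)\wedge\top)\cdots)\wedge\top
\]
with $c$ copies of $\top$. Then $\Theta^*$ is inconsistent. For a subformula $B\neq\top$ of $\Theta^*$, let $B^\circ$ be the subformula of $\Theta$ obtained by erasing the padding. For a sequent, $G^\circ$ is defined in the same way, with the formula $\top$ deleted. In a pseudo-model, let $u\Vdash B$ mean $u\Vdash B^\circ$, and let $\top$ hold everywhere.

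Suppose $\Theta^*$ has a cut-free proof of depth at most $d$. Consider an inference in it, the instance under $\sigma$ of a rule $G_1,\dots,G_n/G$. We show that if $(\sigma G)^\circ\in\cG$, then $(\sigma G_i)^\circ\in\cG$ for some $i$. This gives an infinite branch in the proof, a contradiction.

Take the pseudo-model $\cN$ provided for $(\sigma G)^\circ$. On its frame define a new valuation, so that each literal $\ell$ occurring in the rule is true at $u$ exactly when $u\Vdash\sigma\ell$. This is possible. Indeed, if both $q$ and $\bar q$ occur, then $\sigma q$ and its dual are subformulas of $\Theta^*$. Since $\Theta^*$ contains no $\bot$, the formula $\sigma q$ contains no $\top$, and so no modality. For such formulas $\Vdash$ is ordinary truth.

Let $F$ be a formula in the rule. We claim:

(i) if $F$ is true at $u$ under the new valuation, then $u\Vdash\sigma F$;

(ii) the converse holds if $u$ has no grant.

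\noindent
Part (i) is an induction on $F$, since grants only add to $\Vdash$. In (ii) the literal and Boolean cases are immediate. Let $F$ be $\Box_aF'$ or $\Dia_aF'$. Then $\sigma F'$ has $c$ outer layers of padding, while $F'$ has height less than $c$. So
\[
F'=(\cdots(\ell\wedge F_1)\cdots)\wedge F_r
\]
for a literal $\ell$ and some $r\geq0$, where $\sigma F_1=\dots=\sigma F_r=\top$ and $(\sigma\ell)^\circ=(\sigma F')^\circ$. Hence at every point, with or without grants, $F'$ is true exactly when $\sigma F'$ holds. This proves (ii).

By (ii) and honesty, $G$ is realized in the new model. By soundness, so is some $G_i$. By (i), $(\sigma G_i)^\circ$ is realized in $\cN$, and so belongs to $\cG$. \QED

\begin{theorem}\label{thm:gamma}
Every logic in $\gamma$ has infinite depth.
\end{theorem}

{\it Proof.} Let $(j,1,0)\in S$. Given $d$, put $n=2d+j+1$ and
\[
\Theta=\Dia^j(p\wedge\Dia^n\Box^n\bar p).
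\]
This is inconsistent by symmetry. Take the frame $\mathbb Z$ with $xRy$ iff $|x-y|\leq1$, which is a frame for $L$. Make $p$ true only at $0$, and make the single grant $(n,\Box^n\bar p)$. Then $0\Vdash\Theta$. Let $\cG$ be the set of $d$-sequents realized in this pseudo-model. By Lemma \ref{lem:lower}, it suffices to realize each of them honestly in the same pseudo-model.

Suppose a realization of $G$ uses the point $n$. Any two nodes are at distance at most $2d$, so its image lies in $[j+1,\infty)$. Hence $G$ contains neither $p$ nor any $\Dia^i(p\wedge\Dia^n\Box^n\bar p)$ with $i\leq j$. The remaining subformulas are $\Box^i\bar p$ and $\Dia^i\Box^n\bar p$ with $i\leq n$, and all of them hold at $n+1$. So the constant map to $n+1$ is an honest realization. \QED

Padding does not change modal degree. So in any sound calculus for {\sf KB}, {\sf KDB} or {\sf KTB}, and for every $d$, some inconsistent formula of modal degree $4d+2$ has no cut-free proof of depth at most $d$. This answers the question of \cite{kushida} for these three logics. Theorems \ref{thm:beta}, \ref{thm:delta}, \ref{thm:alpha} and \ref{thm:gamma} together give the dichotomy.

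\begin{theorem}[Dichotomy]\label{thm:main}
A path logic has infinite depth if it is in $\gamma$. Otherwise it has a cut-free calculus of bounded depth with finitely many schemes. In particular, among the extensions of {\sf K} or {\sf KD} by sets of axioms $\Dia^k\Box p\supset\Box^lp$, exactly {\sf KB}, {\sf KDB} and {\sf KTB} have infinite depth.
\end{theorem}

\section{On the Exact Depth}

\subsection{Grammar logics}

Let $L$ be a grammar logic, and let $\cL_a$ be the set of words derivable from $a$, including $a$ itself. Then $E_a(w,i)$ holds exactly when $w_{>i}\in\cL_a$. In particular (L2) is automatic. We show that the construction of \S4 attains the least possible depth.

\begin{theorem}\label{thm:grammar}
A grammar logic $L$ has $\dep(L)\leq d$ if and only if every word of length $d+1$ has a lossless compression.
\end{theorem}

{\it Proof.} One direction is Theorem \ref{thm:forward}. Suppose that $w=b_1\cdots b_{d+1}$ has no lossless compression. It has finitely many compressions, and at least one, with $v$ empty. For each compression $\kappa$ choose $(i_\kappa,a_\kappa,z_\kappa)$ violating (L1). With distinct variables $p_{i,a}$ and $r$, and for $i\leq d$, put
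\begin{gather*}
Z=\bigvee_\kappa\Dia_{z_\kappa}\bar p_{i_\kappa,a_\kappa},\qquad
P_i=\bigwedge_a\Box_ap_{i,a},\qquad P_{d+1}=r,\\
\Theta_i=P_i\wedge\Dia_{b_{i+1}}\Theta_{i+1},\qquad \Theta_{d+1}=r\wedge Z.
\end{gather*}
The formula $\Theta=\Theta_0$ is inconsistent, because $E_{a_\kappa}(wz_\kappa,i_\kappa)$ for every $\kappa$. The idea is that a proof must compress $w$ before it can decompose $Z$, and the disjunct belonging to that compression then cannot be refuted. Call the subformulas of $Z$ and of $P_0,\dots,P_{d+1}$ {\it simple}.

\medskip
{\it Step 1. Least models.} Consider a tree whose nodes make {\it demands}. A positive demand is a variable or a formula $\Box_ap_{i,a}$, and a negative demand is a formula $\bar p_{i,a}$. The {\it least model} of the tree is built as follows. Recursively give every node a new $a$-child without demands, for each $a$; these nodes are {\it blank}. Take the closure. Make a variable true only where this is demanded, either directly or by a box at a predecessor. The result is an $L$-model, serial for every letter, in which all positive demands are true. By {\bf F1}:

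\medskip
$(*)$ A negative demand at $x$ is true in the least model if the branch from the root to $x$, with its demands, is realized in some $L$-model.
\medskip

A sequent of simple formulas that is realized in an $L$-model can be {\it unfolded} to a tree with demands, realized in the same model. To do so, split conjunctions, choose true disjuncts, and give each diamond a new child as witness. By $(*)$, the least model of this tree realizes the sequent.

Let $\cM$ be the least model of the path $w$ in which position $i$ demands the conjuncts of $P_i$. In $\cM$, the variable $r$ is true only at position $d+1$. Looking at a blank $a$-child, we also see:

\medskip
$(**)$ If $\Box_ap_{i,a}$ is true at position $m$ of $w$ in $\cM$, then $i\leq m$ and $E_a(w_{\leq m}a,i)$.

\medskip
{\it Step 2. The set $\cG$.} Let $A^+$ result from $A$ by replacing all negative literals by $\top$. Let $A^-$ result by replacing the outermost subformula of the form $\Dia_b\Theta_i$, if there is one, by $\top$. Let $\cG$ consist of the $d$-sequents $G$ such that

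(a) $G^+$ is realized in $\cM$, and

(b) $G^-$ is realized in some $L$-model.

\noindent
Both $\Theta^+$ and $\Theta^-$ are true at the root of $\cM$, so $\Theta\in\cG$.

Let $G\in\cG$. After splitting conjunctions and deleting $\top$, the sequent $G^-$ consists of simple formulas. Unfold it using (b). Whenever a node of $G$ contains $\Dia_{b_i}\Theta_i$ or $\Theta_{i-1}$, with $1\leq i\leq d+1$, give it a new $b_i$-child demanding the conjuncts of $P_i$. Call this child an {\it $i$-bud}. Let $\cN$ be the least model of the resulting tree, with $\Theta_i$ granted at each $i$-bud.

No bud lies on a branch leading to a negative demand, so all demands are true by $(*)$. The grants affect no simple formula. Thus the inclusion is an honest realization of $G$ in $\cN$. It remains to show that every $d$-sequent $H$ with a realization $\rho$ in $\cN$ satisfies (a) and (b).

\medskip
{\it Step 3. Condition (a).} Extend a realization of $G^+$ in $\cM$ to a homomorphism $g:\cN\to\cM$. Send each $i$-bud to a successor where $\Theta_i^+$ is true, and use seriality for the other new nodes. Positive demands occur only at nodes of $G$ and at buds, and they are true at the images.

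We claim that if $u\Vdash A$, then $A^+$ is true at $g(u)$. For variables this follows from the definition of the least model, and for grants from the choice of $g$. Negative literals, conjunctions, disjunctions and diamonds are immediate. Suppose $u\Vdash\Box_ap_{i,a}$. Then $p_{i,a}$ is true at the blank $a$-child of $u$. So $\Box_ap_{i,a}$ is demanded at a node $y$ on the branch to $u$, and the word $t$ leading from $y$ to $u$ has $ta\in\cL_a$. Every $a$-successor of $g(u)$ is therefore one of $g(y)$, and satisfies $p_{i,a}$. This proves the claim. Hence $g\rho$ realizes $H^+$ in $\cM$.

\medskip
{\it Step 4. Condition (b).} Call a node $x$ of $H$ {\it critical} if it contains $\Theta_{d+1}$ and $\rho(x)$ is a $(d+1)$-bud. In $H^-$, replace $\Theta_{d+1}$ by $r$ at the critical nodes. Then $\rho$ realizes the result in $\cN$ with the grants removed, because $P_i$ is true at each $i$-bud. Unfold this sequent.

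Let $x$ be critical. Since $r$ is true at $g\rho(x)$, that point is position $d+1$. Edges of $\cM$ never go upwards, so $g\rho$ maps the branch from the root of $H$ to $x$ into $\cl(w)$. The branch has length at most $d$, so it gives a compression $\kappa=(v,h)$. Write $(i,a,z)$ for $(i_\kappa,a_\kappa,z_\kappa)$, and attach to $x$ a new path $z$ whose end demands $\bar p_{i,a}$.

Do this for every critical node and take the least model. The old negative demands are true by $(*)$. Suppose that the new demand attached to $x$ is false. Since $z$ is nonempty and the new path has no positive demands, some position $i'$ of $v$ demands $\Box_ap_{i,a}$ and has $E_a(vz,i')$. By Step 3, this box is true at $h(i')$ in $\cM$. By $(**)$, $i'$ is an $a$-heir of $i$. This contradicts the choice of $(i,a,z)$.

So all demands are true. In particular $Z$ is true at every critical node, and $H^-$ is realized. Lemma \ref{lem:lower} now gives $\dep(L)>d$. \QED

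\begin{corollary}\label{cor:dec}
Given a finite grammar and a number $d$, it is decidable whether its logic has depth at most $d$. If it has, a cut-free calculus of depth $d$ with finitely many schemes can be computed.
\end{corollary}

{\it Proof.} Membership in $\cL_a$ is decidable, so compressions and heirs can be computed. There are finitely many ways to choose a compression for each word of length $d+1$. It suffices to decide, for a given choice, whether all the chosen compressions are lossless.

For each $a$, take a nondeterministic automaton with states $(u,i)$, where $i\leq|u|\leq d$, and one further, accepting state. On reading $b$ in $(u,i)$, it may move
\begin{itemize}
\item to the accepting state, if $u_{>i}b\in\cL_a$;
\item to $(ub,i)$, if $|u|<d$;
\item to $(v,i')$, if $|u|=d$, the compression chosen for $ub$ is $(v,h)$, and $i'$ is an $a$-heir of $i$.
\end{itemize}
Let $A(u,i)$ be the language accepted from $(u,i)$, and let $C(u,i)$ be the set of nonempty $z$ with $u_{>i}z\in\cL_a$. Induction on $|z|$ and the definition of heirs give $A(u,i)\subseteq C(u,i)$.

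If the chosen compressions are lossless, the same induction with (L1) gives $C(u,i)\subseteq A(u,i)$. Conversely, assume these inclusions. If $|u|=d$, $z$ is nonempty and $E_a(ubz,i)$, then $bz\in A(u,i)$. So $z\in A(v,i')\subseteq C(v,i')$ for some $a$-heir $i'$ of $i$, which is (L1).

Finally, $C(u,i)$ is effectively context-free, and inclusion of a context-free language in a regular one is decidable. \QED

The proof shows that finite depth makes every $\cL_a$ regular. The converse fails. For the productions $a\to bc$ and $c\to bc$, all three languages are regular. But position $0$ has no $a$-heir in any compression of $b^{d+1}$, although $b^{d+1}c\in\cL_a$. So with several modalities, infinite depth can occur without symmetry.

\subsection{The hierarchy}

\begin{theorem}\label{thm:hier}
Let $L$ extend {\sf K} or {\sf KD} by the axioms $\Box p\supset\Box^lp$ for $l$ in a nonempty set $X\subseteq\{2,3,\dots\}$. Let $Q$ be the additive monoid generated by $\{l-1:l\in X\}$, and let $m$ be the largest element of its minimal generating set. Then $\dep(L)=m-1$. In particular, for every $d\geq0$,
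\[
\dep\bigl({\sf K}+(\Box p\supset\Box^{d+2}p)\bigr)=d.
\]
\end{theorem}

{\it Proof.} Submonoids of $\mathbb N$ are finitely generated, so $m$ exists. A word is in the language of the grammar exactly when its length is in $1+Q$. We apply Theorem \ref{thm:grammar}.

Let $d+1=m$. Take $|v|=d$ and $h(i)=i+1$. For $i\geq1$, the heir $i-1$ satisfies (L1). For $i=0$, suppose that $z$ is nonempty and $d+|z|\in Q$. Write $d+|z|=m'+n$, where $m'\leq m$ is a minimal generator and $n\in Q$. Then $m'-1$ is an heir of $0$, and its distance from the end of $vz$ is $1+n$. So the compression is lossless.

Let $d+1<m$, and let $(v,h)$ be any compression. Take $|z|=m-d$, so that $E(wz,0)$. If $i'$ is an heir of $0$, then $h(i')\in Q$. Each edge of $v$ spans a distance in $1+Q$, so also $d+1-h(i')-(|v|-i')\in Q$. The sum $y=d+1-(|v|-i')$ of these two numbers is in $Q$, and $0<y<m$. The distance from $i'$ to the end of $vz$ is $1+(m-y)$. Since $m$ is a minimal generator, $m-y\notin Q$. So (L1) fails. \QED

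\begin{theorem}\label{thm:single}
Let $L={\sf K}+(\Dia^k\Box p\supset\Box^lp)$ with $(k,l)\neq(1,0)$, and put $n=\max(k,l)$. Then $n-2\leq\dep(L)\leq5n$.
\end{theorem}

{\it Proof.} For $k=0$ the upper bound follows from Theorem \ref{thm:hier} if $l\geq2$, and from Case 1 of Theorem \ref{thm:alpha}, with $d=0$, if $l\leq1$. In the group $\delta$ it follows from Theorem \ref{thm:delta}. In the group $\beta$, the proof of Lemma \ref{lem:fold} gives $d\leq3n+1$ for a good type, $d=5k-3$ for $(k,0)$ with $k\geq3$, and $d=10$ for $(2,0)$.

For the lower bound, let $d=n-3\geq0$ and $\Theta=\Dia^k\Box p\wedge\Dia^l\bar p$. Let $\cG$ be the set of $d$-sequents realized in some model on an arbitrary frame. The formula $\Theta$ is {\sf K}-consistent, so $\Theta\in\cG$.

By unravelling, any $G\in\cG$ has a depth-preserving realization in a tree model $\cM$. Let $\cN$ be the part of $\cM$ of depth at most $d+2$. It has no path of length $n$, so it is an $L$-model. At each point of depth $d+1$, grant all subformulas that contain a modality and are true there in $\cM$. Then truth in $\cM$ implies $\Vdash$ at depths up to $d+1$. So $G$ is honestly realized.

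Obtain an ordinary model $\cN'$ from $\cN$ by adding, below each point of depth $d+1$, new copies of all its subtrees in $\cM$. Granted diamonds have witnesses in these copies. The only boxed subformula is $\Box p$, and the copies do not change its truth value. So whatever holds in $\cN$ is true in $\cN'$. Every $d$-sequent realized in $\cN$ is therefore in $\cG$, and Lemma \ref{lem:lower} applies. \QED

\section{On the Extension to Horn Classes of Frames}

Because prefixes were allowed, the dichotomy covers arbitrary Horn conditions on serial frames.

\begin{theorem}\label{thm:horn}
Let $\Phi$ be a set of universal Horn sentences in one binary relation, without equality. Suppose that the class $\mathcal C$ of serial frames satisfying $\Phi$ is nonempty, and let $L$ be its logic. Then $\dep(L)=\infty$ if and only if $L$ is ${\sf KD}+\Box^jB$ or ${\sf KD}+\Box^jB+\Box^iT$ for some $i,j\geq0$. Otherwise $L$ has a cut-free calculus of bounded depth with finitely many schemes.
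\end{theorem}

{\it Proof.} Let $S$ be the set of triples that hold throughout $\mathcal C$. Clearly ${\sf KD}+S\subseteq L$. We prove equality.

Let $U$ be a tree without leaves, and let $U^\Phi$ be its closure under the clauses of $\Phi$ that have an atomic conclusion. Any homomorphism from $U$ to a frame in $\mathcal C$ is also one from $U^\Phi$. Such a homomorphism exists by seriality. So $U^\Phi$ also satisfies the purely negative clauses, and $U^\Phi\in\mathcal C$.

Let $yRz$ be an edge of $U^\Phi$. Suppose that the last common ancestor of $y$ and $z$ has depth $j$ and lies at distances $k$ and $l$ from them. By seriality, every homomorphism from the branches to $y$ and $z$ into a frame of $\mathcal C$ extends to $U$. Hence $(j,k,l)$ holds throughout $\mathcal C$. So every edge of $U^\Phi$ is in the closure of $U$ under $S$.

Now unravel a model of ${\sf KD}+S$ to a tree $U$. By {\bf F1} and the last paragraph, the projection is a bounded morphism from $U^\Phi$. So every formula consistent with ${\sf KD}+S$ is satisfiable in $\mathcal C$, and $L={\sf KD}+S$.

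Apply Theorem \ref{thm:main}. By necessitation only the least prefix of each type matters, so the serial logics in $\gamma$ are those listed. \QED

\section{Concluding Remarks}

We have treated the depth of nested sequents as an invariant of a logic. For path logics and for serial Horn classes, it is infinite only in the symmetric cases that extend Kushida's group $\gamma$. It takes every finite value, and for grammar logics it is determined by lossless compression.

Several questions remain. We have not determined the exact depth in the groups $\beta$ and $\delta$; for single axioms over {\sf K}, Theorem \ref{thm:single} gives only linear bounds. Theorem \ref{thm:horn} assumes seriality. Without it, an edge in the closure of a tree may depend on the heights of side branches, and we do not know the classification. Finally, Corollary \ref{cor:dec} decides depth at most $d$ for each given $d$. We do not know whether finiteness of the depth of a grammar logic is decidable.

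\end{document}
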